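# Inferring Disjoint Unions of Two Tree Pattern Languages: A Sharp Threshold at the Alphabet Size, Assuming P ≠ NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimura, Shinohara and Otsuki showed that a minimal union of two tree pattern languages containing a sample can be found in polynomial time. The two patterns may overlap. We determine the cost of forbidding overlaps. Fix an alphabet of $s$ functors, among them a constant and a functor of arity at least two. For $s\ge 3$, it is NP-complete to decide whether a sample can be divided into two parts whose least generalizations have no common instance. Moreover, let $K\ge2$ and assume P ≠ NP. Then disjoint unions of two tree pattern languages are inferable from positive data by a consistent, conservative, polynomial time machine that guesses at most $K$ pairwise disjoint patterns if and only if $K\ge s$. Thus efficient inference is possible exactly when unions of $K$ tree pattern languages fail to be compact with respect to containment.

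## 1 Introduction

The least generalization of Plotkin [13] and Reynolds [14] describes a set of ground terms by one tree pattern. Arimura, Shinohara and Otsuki [4] extended it to two patterns. Over an alphabet of at least three functors, they compute a minimal union of two tree pattern languages containing a sample in polynomial time. This gives a consistent and conservative inference machine. They proposed the algorithm as a replacement for the search through all partitions of the examples in logic program synthesis.

In that application the patterns become clause heads or left-hand sides of rules, and one often wants at most one of them to match any term. For instance,

$$\{plus(0,Y,Y),\ plus(succ(X),Y,succ(Z))\}$$

is *disjoint* in this sense, as is the pair of heads for *append* that motivates [4]. The pair $\{plus(0,Y,Y),\ plus(X,0,X)\}$ is not. We ask whether the algorithm of [4] can be improved to work with disjoint pairs.

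We show that it cannot, unless P = NP. Let the alphabet have $s\ge3$ functors, one of them of arity at least two. The central step of [4] finds two patterns that cover the sample together but not separately. This step becomes NP-complete when the patterns must be disjoint. The difficulty is that disjointness need not be visible at any single node. The patterns $h(a,x,x,b)$ and $h(y,y,z,z)$ are disjoint because of a chain of equalities from $a$ to $b$, whose links come alternately from the two patterns. We encode a coloring of a hypergraph in the choice of such a chain.

The lower bound applies to every consistent and conservative machine, even one that may guess $s-1$ disjoint patterns for a target made of two. The number $s-1$ is optimal: we give a polynomial time machine that guesses at most $s$ disjoint patterns. Unions of $K$ patterns are compact with respect to containment precisely when $K<s$ [4, Section 3.1]. So the property that makes the algorithm of [4] correct holds exactly where the disjoint problem is hard.

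Later work on unions of tree patterns treats any fixed number of patterns [5], learning with queries [3], and on-line learning [7]. These results allow overlaps, and we know of no earlier bound for disjoint unions. Neider et al. [10] prove NP-hardness for the different problem of learning tree transformations from pairs of trees. Hypergraph coloring was used for lower bounds on learning by Pitt and Valiant [12], and its gap version by Alekhnovich et al. [1]. In their reductions the edges are negative examples. Here all examples are positive, and disjointness has to enforce the edges. Our upper bound divides a sample by the functor at one position and generalizes each part, an operation familiar from Kitzelmann's program synthesis [8].

## 2 Preliminaries

### 2.1 Tree Pattern Languages and Disjoint Unions

Throughout, $\Sigma$ is a fixed finite alphabet of functors with arities, and $s=\sharp\Sigma$. We assume that $\Sigma$ contains a constant $a$ and a functor $F$ of arity at least two.

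A *pattern* is a first-order term over $\Sigma$, and a *tree* is a pattern without variables. We write $p\le q$ if $p$ is a substitution instance of $q$. The language $L(p)$ is the set of trees $w\le p$. For a set $Q$ of patterns, $L(Q)$ is the union of their languages. A *sample* is a nonempty finite set of trees. A pattern or a set of patterns *covers* a sample if its language contains the sample.

We use three standard facts.

- Every sample $S$ has a *least generalization* $lg(S)$, computable in polynomial time, such that $S\subseteq L(q)$ iff $lg(S)\le q$ [13, 14].
- $L(p)\cap L(q)$ is either empty or the language of a common instance of $p$ and $q$. Emptiness is decidable in polynomial time by unification, after renaming the variables apart [11].
- Since $s\ge2$, we have $L(p)\subseteq L(q)$ iff $p\le q$ [9].

**Definition 1.** A set of patterns is *disjoint* if the languages of its members are pairwise disjoint. $\mathcal D^k$ is the class of languages $L(Q)$, where $Q$ is a nonempty disjoint set of at most $k$ patterns. As in [4], a pair of patterns is *reduced* with respect to $S$ if it covers $S$ and neither member does so alone.

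Let $r$ be a pattern with variables $x_1,\dots,x_n$. An instance $p=\theta(r)$ has *components* $p(i)=\theta(x_i)$. A *condition* relative to $r$ is a statement of one of two forms:

- $[i:f]$, the root of the $i$-th component is the functor $f$;
- $[i=j]$, where $i\ne j$, the $i$-th and $j$-th components are identical.

A condition *holds on* $X\subseteq L(r)$ if every tree of $X$ satisfies it. We write $r^{x\to f}$ for the result of replacing the variable $x$ by $f$ applied to distinct new variables.

The next lemma restates ideas from Theorem 3 and Lemma 7 of [4] in the form we need.

**Lemma 1.** Let $r$ have at least one variable, and let $q$ be any pattern.

1. If a condition holds on a sample $X\subseteq L(r)$, then every instance of $lg(X)$ satisfies it.
2. If $L(r)\not\subseteq L(q)$, then some condition holds on $L(r)\cap L(q)$.
3. Let $x$ be a variable of $r$. If $L(q)$ contains $L(r^{x\to f})$ and one further tree of $L(r)$, then $L(r)\subseteq L(q)$.

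*Proof.* (1) The instances of $r$ satisfying a given condition are exactly the instances of one pattern. This pattern is $r^{x_i\to f}$, or $r$ with $x_i$ and $x_j$ identified. It covers $X$, so it generalizes $lg(X)$.

(2) This is clear if the intersection is empty. Otherwise the intersection is $L(p)$ for some $p\le r$. If $p$ satisfied no condition, its components would be distinct variables and $L(p)=L(r)$.

(3) Let $x=x_i$. The only condition that holds on $L(r^{x\to f})$ is $[i:f]$, and the further tree violates it. Apply (2). □

### 2.2 Inductive Inference from Positive Data

A *positive presentation* of a language is an infinite sequence that lists exactly its elements. An inference machine reads such a sequence and produces a guess after each example. It is *consistent* if each guess covers the examples read so far. It is *conservative* if it retains a guess for as long as that guess covers the examples.

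**Definition 2.** $\mathcal D^k$ is *polynomial time inferable with $K$ disjoint patterns* if some machine behaves as follows on every positive presentation of every $L\in\mathcal D^k$.

1. Each guess is a disjoint set of at most $K$ patterns.
2. The machine is consistent and conservative, and converges to a guess $H$ with $L(H)=L$.
3. Each guess is computed in time polynomial in the size of the current sample.

Items 2 and 3 are the criterion used in [4].

**Definition 3.** A set $H$ of patterns is *safe* for a sample $S$ if it covers $S$ and no $L\in\mathcal D^2$ satisfies $S\subseteq L\subsetneq L(H)$.

The following is the usual argument for minimal languages, due to Angluin [2] and adapted to unions in [4].

**Proposition 2.** Suppose that a safe disjoint set of at most $K$ patterns can be computed from any sample in polynomial time. Then $\mathcal D^2$ is polynomial time inferable with $K$ disjoint patterns.

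*Proof.* Compute a safe guess at the first example and whenever a new example lies outside the current guess. Unions of at most $K$ tree pattern languages have *finite elasticity* [15; 4, Section 2.2]. That is, there are no infinite sequences of trees $w_0,w_1,\dots$ and such unions $L_1,L_2,\dots$ with $w_0,\dots,w_{i-1}\in L_i$ and $w_i\notin L_i$ for all $i\ge1$. Hence the machine converges to some $H$.

By consistency, $L(H)$ contains the target $L$. Since $H$ is safe for a subset of $L$, we have $L(H)=L$. □

## 3 Hardness of Inferring Disjoint Unions

In this section $K$ is a fixed integer with $2\le K<s$.

### 3.1 Small Test Sets for Compactness

The compactness theorem [4, Theorem 3] says that a pattern language contained in a union of fewer than $s$ pattern languages is contained in one of them. Its proof examines $s^n$ instances of a pattern with $n$ variables. Our reduction needs polynomially many, and a standard pairwise independent construction supplies them.

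**Lemma 3.** From a pattern $r$ one can compute in polynomial time a sample $Test(r)\subseteq L(r)$ with the following property. If a set $Q$ of fewer than $s$ patterns covers $Test(r)$, then $L(r)\subseteq L(q)$ for some $q\in Q$.

*Proof.* If $r$ is a tree, take $\{r\}$. Otherwise let its variables be $x_1,\dots,x_n$, and put $d=\lceil\log_2 n\rceil$. Choose distinct vectors $\beta_1,\dots,\beta_n\in\{0,1\}^d$, and fix trees $t_c$ $(c\in\mathbb Z_s)$ with distinct root functors. For every $(c,\gamma)\in\mathbb Z_s\times\mathbb Z_s^d$, put into $Test(r)$ the instance given by

$$x_i\mapsto t_{c+\gamma\cdot\beta_i}\qquad(1\le i\le n).$$

There are at most $s^{d+1}\le s^2n^{\log_2s}$ such trees.

Choose $(c,\gamma)$ uniformly at random. Each $c+\gamma\cdot\beta_i$ is uniform in $\mathbb Z_s$. So is $\gamma\cdot(\beta_i-\beta_j)$ for $i\ne j$, because $\beta_i-\beta_j$ has an entry $\pm1$. Thus every condition is satisfied with probability $1/s$. By Lemma 1(2), a pattern $q$ with $L(r)\not\subseteq L(q)$ matches the random tree with probability at most $1/s$. Fewer than $s$ such patterns cannot cover $Test(r)$. □

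### 3.2 Encoding a Hypergraph

A hypergraph is *$K$-colorable* if its vertices can be colored with $K$ colors so that no edge is monochromatic.

**Theorem 4.** (Dinur, Regev and Smyth [6]) For every fixed $K\ge2$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $K$-colorable.

Let $G$ be a 3-uniform hypergraph with vertex set $V$ and edges $e_1,\dots,e_m$. We may assume that $m\ge1$ and that no vertex is isolated. A *cell* is a pair $(j,T)$ with $1\le j\le m$ and $\emptyset\ne T\subsetneq e_j$. There are $6m$ cells.

Our patterns are lists with two entries for each cell, in a fixed order. Lists are built from the first two arguments of $F$, with $a$ as the terminator and in any further arguments. Put $b=F(a,\dots,a)$, so that $a$ and $b$ have different roots.

Let $z_0=a$ and $z_m=b$, and let $z_1,\dots,z_{m-1}$ be distinct variables. For each vertex $v$ we define a similar sequence, which changes only at the edges containing $v$. Let $v$ have degree $d\ge1$. Take $\zeta_0=a$, $\zeta_d=b$ and distinct variables $\zeta_1,\dots,\zeta_{d-1}$, and put

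$$z^v_j=\zeta_{\,\sharp\{i\le j\ \mid\ v\in e_i\}}\qquad(0\le j\le m).$$

Then $z_0^v=a$ and $z^v_m=b$, and $z^v_{j-1}=z^v_j$ iff $v\notin e_j$.

Define patterns $u,r_0,r_1$ and $r_v$ $(v\in V)$ by Table 1, where all $x_{j,T}$ and $y_{j,T}$ are distinct variables.

| pattern | entries in the cell $(j,T)$ |
|---|---|
| $u$ | $(x_{j,T},\ y_{j,T})$ |
| $r_0$ | $(z_{j-1},\ z_j)$ |
| $r_1$ | $(x_{j,T},\ x_{j,T})$ |
| $r_v$ | $(z^v_j,\ z^v_j)$ if $v\in T$, and $(z^v_{j-1},\ z^v_j)$ if $v\notin T$ |

Table 1: The patterns associated with $G$

The sample is

$$S_G=Test(r_0)\cup Test(r_1)\cup\bigcup_{v\in V}Test(r_v).$$

It is contained in $L(u)$ and is computable in polynomial time.

**Lemma 5.** If $G$ is 2-colorable, there is a disjoint pair $\{p_0,p_1\}$, reduced with respect to $S_G$, such that $L(p_0)\cup L(p_1)\subsetneq L(u)$. No variable occurs more than twice in either pattern.

*Proof.* Let $W$ be one color class, and put $T_j=e_j\cap W$. Each $(j,T_j)$ is a cell, which we call *selected*. Obtain $p_0$ from $u$ by putting $(z_{j-1},z_j)$ into each selected cell $(j,T_j)$. Obtain $p_1$ from $u$ by identifying the two variables of each selected cell.

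A common instance would give equal values to $z_0,z_1,\dots,z_m$. Since $a\ne b$, the pair is disjoint.

Clearly $r_0\le p_0$ and $r_1\le p_1$. If $v\notin W$, then $r_v$ has $(z^v_{j-1},z^v_j)$ in every selected cell, so $r_v\le p_0$. Now let $v\in W$. For each $j$, either $v\in T_j$, or $v\notin e_j$ and $z^v_{j-1}=z^v_j$. In both cases $r_v$ has equal entries in the cell $(j,T_j)$, so $r_v\le p_1$.

Thus the pair covers $S_G$. It is reduced because it is disjoint and both languages meet $S_G$. Finally, the tree with $(b,a)$ in every cell lies in $L(u)$ but in neither language. □

**Lemma 6.** Suppose that $G$ is not $K$-colorable. If a disjoint set $Q$ of at most $K$ patterns covers $S_G$, then $L(u)\subseteq L(q)$ for some $q\in Q$.

*Proof.* By Lemma 3, each of $L(r_0)$, $L(r_1)$ and $L(r_v)$ lies in the language of one member of $Q$. By disjointness it meets the language of no other member. Color each vertex $v$ by the member whose language contains $L(r_v)$. Some edge $e_j$ is monochromatic. Let $q$ be its color.

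Let $r^*$ be the pattern with

- $(a,a)$ in the cells $(i,T)$ with $i<j$,
- $(x_{j,T},b)$ in each cell $(j,T)$, and
- $(b,b)$ in the cells $(i,T)$ with $i>j$.

**Claim 1.** $L(r^*)\subseteq L(q)$.

*Proof.* Let $v\in e_j$. The sequence $z^v$ changes at $j$ and never returns to an earlier term. We can therefore instantiate it so that $z^v_i$ becomes $a$ for $i<j$ and $b$ for $i\ge j$. The resulting tree $w_v$ lies in $L(r_v)\subseteq L(q)$. It is the instance of $r^*$ in which $x_{j,T}$ is $b$ if $v\in T$, and $a$ otherwise.

Consider the three trees $w_v$ with $v\in e_j$. Since $\emptyset\ne T\subsetneq e_j$, each variable $x_{j,T}$ takes both values $a$ and $b$ on them. If $T\ne T'$, then $x_{j,T}$ and $x_{j,T'}$ take different values on one of them. Hence no condition relative to $r^*$ holds on $L(r^*)\cap L(q)$. Lemma 1(2) proves the claim.

Substituting $a$ for every variable of $r^*$ gives a tree of $L(r_0)$. Substituting $b$ for every variable gives a tree of $L(r_1)$. By the claim, $L(q)$ meets both languages, and therefore contains both.

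Relative to $u$, the only conditions that hold on $L(r_1)$ are the equalities between the two entries of a cell. None of them holds on $L(r_0)$. Applying Lemma 1(2) once more gives $L(u)\subseteq L(q)$. □

### 3.3 The Lower Bound

**Theorem 7.** *Let $2\le K<s$. It is NP-hard to distinguish the following two kinds of samples $S$.*

1. *Some disjoint pair is reduced with respect to $S$.*
2. *Every disjoint set of at most $K$ patterns that covers $S$ has a member that covers $S$ alone.*

*In particular, for $s\ge3$, deciding whether a sample has a disjoint reduced pair is NP-complete.*

*Proof.* Hardness follows from Theorem 4 and Lemmas 5 and 6. A disjoint reduced pair exists iff $S$ has a partition into two nonempty parts whose least generalizations are disjoint. Such a partition can be checked in polynomial time. □

**Theorem 8.** *Let $2\le k\le K<s$. Unless P = NP, the class $\mathcal D^k$ is not polynomial time inferable with $K$ disjoint patterns.*

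*Proof.* Suppose that $M$ is such a machine. Given $G$, feed it the trees of $S_G$, and let $H$ be its guess. Then feed it the trees of $Test(u)$ and observe whether the guess changes. The whole sequence begins a positive presentation of $L(u)\in\mathcal D^k$, so this takes polynomial time.

If $G$ is not $K$-colorable, then $L(u)\subseteq L(H)$ by Lemma 6. Since $M$ is conservative, the guess does not change.

If $G$ is 2-colorable, Lemma 5 gives $L\in\mathcal D^2$ with $S_G\subseteq L\subsetneq L(u)$. Suppose that $L(u)\subseteq L(H)$. On a presentation of $L$ beginning with the same listing of $S_G$, the machine would then keep the wrong guess $H$ forever. Hence $L(u)\not\subseteq L(H)$. By Lemma 3, $H$ does not cover $Test(u)$. Since $M$ is consistent, the guess changes.

This solves the problem of Theorem 4 in polynomial time. □

The proof never reads a guess, so it does not depend on how guesses are encoded. The only targets it uses have at most two patterns, with at most two occurrences of each variable in a pattern.

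## 4 Computing a Safe Guess

We now show that $s$ disjoint patterns suffice. Let $S$ be a sample. If $\sharp S=1$, then $S$ itself is a safe guess, so assume $\sharp S\ge2$.

In this section $u$ denotes $lg(S)$, with variables $x_1,\dots,x_n$. Components and conditions are relative to $u$ unless stated otherwise. By Lemma 1(1), **no condition holds on $S$**. Put

$$S_{i,f}=\{w\in S\mid w\text{ satisfies }[i:f]\},\qquad H_i=\{lg(S_{i,f})\mid f\in\Sigma,\ S_{i,f}\ne\emptyset\}.$$

Each $H_i$ is a disjoint set of at most $s$ patterns, and $S\subseteq L(H_i)\subseteq L(u)$. No member of $H_i$ covers $S$ alone. This already shows that the range $K<s$ in Theorem 7 is optimal.

**Definition 4.** A *splitting pair* is a disjoint pair of instances of $u$ that is reduced with respect to $S$.

**Lemma 9.**

1. Every $L\in\mathcal D^2$ with $S\subseteq L\subsetneq L(u)$ is the language of a splitting pair.
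2. Every splitting pair has a member that satisfies some condition $[i:f]$.
3. If $\{p,q\}$ is a splitting pair and $p$ satisfies $[i:f]$, then $S-S_{i,f}\subseteq L(q)$.

*Proof.* (1) The patterns defining $L$ are instances of $u$. If one of them covered $S$, its language would contain $L(u)$. (2) Otherwise all components of both members are variables, and the tree whose components are all $a$ is a common instance. (3) No tree of $S-S_{i,f}$ lies in $L(p)$. □

### 4.1 Three or More Functors

Let $s\ge3$. Put $q_{i,f}=lg(S-S_{i,f})$, and call $(i,f)$ *useful* if $q_{i,f}$ does not cover $S$. For useful $(i,f)$, put $p_{i,f}=lg(S-L(q_{i,f}))$.

**Algorithm 1.**

1. If $\{p_{i,f},q_{i,f}\}$ is disjoint for some useful $(i,f)$, output this pair.
2. Otherwise, if some $(i,g)$ is useful, output $H_i$.
3. Otherwise, output $\{u\}$.

The algorithm runs in polynomial time. In Step 2 it does not decide whether a splitting pair exists. It outputs a guess whose language contains the language of none.

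**Lemma 10.** The output of Algorithm 1 is safe for $S$. If it is produced in Step 2, then no $L\in\mathcal D^2$ satisfies $S\subseteq L\subseteq L(H_i)$.

*Proof.* *Step 1.* Let $\{p,q\}$ be the output. The sets $S\cap L(p)$ and $S\cap L(q)$ are nonempty, and their least generalizations are $p$ and $q$. Suppose that

$$S\subseteq L(p')\cup L(q')\subseteq L(p)\cup L(q).$$

By Lemma 3, each of $p',q'$ is an instance of $p$ or of $q$. Both parts of $S$ must be covered, so we may assume $p'\le p$ and $q'\le q$. By disjointness, $p'$ covers $S\cap L(p)$ and $q'$ covers $S\cap L(q)$. Hence the two unions are equal.

*Step 2.* We first prove the following.

**Claim 2.** Let $r\le u$. If $r(i)$ is a variable and $L(r)\subseteq L(H_i)$, then $L(r)\subseteq L(q_{i,f})$ for every $f\in\Sigma$.

*Proof.* Every tree of $L(H_i)$ that violates $[i:f]$ is an instance of $lg(S_{i,f'})$ for some $f'\ne f$. It therefore lies in $L(q_{i,f})$. Let $x=r(i)$. Since $s\ge3$, there are two distinct functors $f',f''$ other than $f$. Then $L(q_{i,f})$ contains both $L(r^{x\to f'})$ and $L(r^{x\to f''})$. Lemma 1(3) proves the claim.

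Suppose that $S\subseteq L\subseteq L(H_i)$ with $L\in\mathcal D^2$. If $L=L(u)$, the claim with $r=u$ contradicts the usefulness of $(i,g)$. So $L$ is the language of a splitting pair $\{p,q\}$. If $p(i)$ and $q(i)$ are both variables, the claim gives $S\subseteq L(q_{i,g})$, which is the same contradiction.

We may therefore assume that $p$ satisfies $[i:f]$ for some $f$. We show that

$$S\cap L(q)\subseteq L(q_{i,f})\subseteq L(q).$$

The second inclusion follows from Lemma 9(3). If $q(i)$ is a variable, the first follows from the claim. Otherwise the root of $q(i)$ differs from $f$, because $[i:f]$ does not hold on $S$. Then $S\cap L(q)\subseteq S-S_{i,f}$, and the first inclusion holds again.

Consequently $S-L(q_{i,f})=S-L(q)$, which is a nonempty subset of $L(p)$. So $(i,f)$ is useful, with $p_{i,f}\le p$ and $q_{i,f}\le q$. The algorithm would have stopped in Step 1, a contradiction.

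*Step 3.* By Lemma 9(2) and (3), a splitting pair yields a useful $(i,f)$. Hence there is no splitting pair, and $\{u\}$ is safe by Lemma 9(1). □

### 4.2 Two Functors

Let $\Sigma=\{a,F\}$, and write $\bar f$ for the functor other than $f$. Every $S_{i,f}$ is now nonempty. Compactness and Claim 2 are no longer available, so the position $i$ must be chosen with more care.

**Lemma 11.** The inclusion $L(r)\subseteq L(p)\cup L(q)$ is decidable in polynomial time.

*Proof.* Suppose that the inclusion holds but $r$ is an instance of neither $p$ nor $q$. Then $r$ has a variable. By Lemma 1(2), there are conditions relative to $r$ that hold on $L(r)\cap L(p)$ and on $L(r)\cap L(q)$. Since there are infinitely many trees, two conditions can be violated simultaneously unless they are $[i:a]$ and $[i:F]$ for the same $i$.

Thus the inclusion holds iff $r\le p$, or $r\le q$, or for some variable $x$ each of $r^{x\to a}$ and $r^{x\to F}$ is an instance of $p$ or of $q$. □

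**Definition 5.** A *rule* is a triple $(i,g,C)$, where $C$ is a condition other than $[i:g]$ that holds on $S_{i,g}$. It has

- *type 1* if $g=F$ and $C$ is an equality;
- *type 2* if $C=[j:f]$ and $(g,f)\ne(F,F)$;
- *type 3* if $g=a$ and $C$ is an equality.

The remaining rules have the form $(i,F,[j:F])$. By contraposition, such a rule gives the rule $(j,a,[i:a])$ of type 2. So if there is any rule, there is one that has a type. All rules can be listed in polynomial time.

**Lemma 12.** Let $(i,g,C)$ be a rule of the least type that occurs. If $\{p,q\}$ is a splitting pair whose language lies in $L(H_i)$, then $p(i)$ or $q(i)$ is not a variable.

*Proof.* Suppose that both are variables. Let $r\in\{p,q\}$ and $x=r(i)$. Then $L(r^{x\to g})\subseteq L(lg(S_{i,g}))$, so $r^{x\to g}$ satisfies $C$ by Lemma 1(1).

*Type 1.* Replacing $x$ by $F$ applied to new variables keeps distinct components distinct. So both $p$ and $q$ satisfy $C$. Then $C$ holds on $S$, which is impossible.

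*Type 2.* Let $C=[j:f]$. Either $r$ satisfies $C$, or $r(j)=x$ and $g=f$. The second case occurs for at least one of $p,q$, since $C$ does not hold on $S$. Hence $g=f=a$, and each of $p,q$ satisfies $[j:a]$ or $[i=j]$. Then $(j,F,[i=j])$ is a rule of type 1, a contradiction.

*Type 3.* Let $C=[j=l]$. Neither $j$ nor $l$ equals $i$, for otherwise there would be a rule of type 2. The components $r(j)$ and $r(l)$ become identical when $x$ is replaced by $a$. So one of the following holds:

- (A) $r(j)=r(l)$;
- (B) both $r(j)$ and $r(l)$ have root $F$;
- (C) one of $r(j),r(l)$ is $a$ and the other is $r(i)$.

If neither $p$ nor $q$ is in case (C), components $j$ and $l$ have the same root in every tree of $S$. Then $(j,a,[l:a])$ is a rule of type 2, a contradiction.

By symmetry we may thus assume $p(j)=a$, so that $S_{j,F}\subseteq L(q)$. If $q$ is in case (A) or (C), it satisfies an equality, and we obtain a rule of type 1. If $q$ is in case (B), then $S_{l,a}\subseteq L(p)$, and $(l,a,[j:a])$ is a rule of type 2. Both contradict the choice of the rule. □

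**Algorithm 2.**

1. If there is no rule, let the *candidates* be $H_1,\dots,H_n$.
2. Otherwise choose a rule $(i,g,C)$ of least type, and make $H_i$ a candidate. For every $f\in\Sigma$ and $w\in S$, compute $q'=lg(S_{i,f}\cup\{w\})$. If $q'$ does not cover $S$, form the pair $\{lg(S-L(q')),\,q'\}$. Make this pair a candidate if it is disjoint and its language lies in $L(H_i)$.
3. Output a candidate whose language is minimal under inclusion among the candidates.

Every candidate is a disjoint pair covering $S$. By Lemma 11 the algorithm runs in polynomial time.

**Lemma 13.** The output $H$ of Algorithm 2 is safe for $S$.

*Proof.* Suppose that $S\subseteq L\subsetneq L(H)$ with $L\in\mathcal D^2$. Since $L(H)\subseteq L(u)$, the language $L$ is defined by a splitting pair $\{p,q\}$. We show that $L$ contains the language of a candidate, which contradicts Step 3.

First suppose that there is no rule. By Lemma 9 we may assume that $p$ satisfies some $[i:f]$, and then $S_{i,\bar f}\subseteq L(q)$. By Lemma 1(2), some condition holds on $L(q)$, and hence on $S_{i,\bar f}$. As there is no rule, this condition is $[i:\bar f]$. Thus $S_{i,f}\subseteq L(p)$, and $L(H_i)\subseteq L$.

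Now let $i$ be chosen in Step 2. Then $L\subseteq L(H_i)$. By Lemma 12 we may assume that $p$ satisfies $[i:f]$ for some $f$, so $S_{i,\bar f}\subseteq L(q)$. If $S_{i,f}\subseteq L(p)$, then again $L(H_i)\subseteq L$.

Otherwise some $w\in S_{i,f}$ lies in $L(q)$, and $q(i)$ must be a variable $x$. Put $q'=lg(S_{i,\bar f}\cup\{w\})$, so that $q'\le q$. Since $L(q)\subseteq L(H_i)$,

$$L(q^{x\to\bar f})\subseteq L(lg(S_{i,\bar f}))\subseteq L(q').$$

The language $L(q')$ also contains the further tree $w$ of $L(q)$. Lemma 1(3) gives $L(q')=L(q)$. Hence $q'$ does not cover $S$, and $lg(S-L(q'))\le p$. The pair formed from $q'$ is therefore a candidate whose language lies in $L$. □

### 4.3 The Threshold

Combining the two bounds gives our main result.

**Theorem 14.** *Let $\Sigma$ be a finite alphabet containing a constant and a functor of arity at least two, and let $K\ge2$.*

1. *If $K\ge\sharp\Sigma$, then $\mathcal D^2$ is polynomial time inferable with $K$ disjoint patterns, by a machine whose final guess has at most two patterns.*
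2. *If $K<\sharp\Sigma$, then $\mathcal D^2$ is not polynomial time inferable with $K$ disjoint patterns, unless P = NP.*

*Proof.* Inferability in (1) follows from Proposition 2 and Lemmas 10 and 13. Only Step 2 of Algorithm 1 can output more than two patterns. By Lemma 10 such a guess never defines the target, so it is not final. Part (2) is Theorem 8 with $k=2$. □

## 5 Discussions

Over the alphabets considered here with $s\ge3$, the machine of [4] identifies every disjoint union of two tree pattern languages with two patterns per guess, provided that the guesses may overlap. If they may not, and P ≠ NP, a polynomial time consistent and conservative machine needs exactly $s$ patterns per guess in the worst case. Two disjoint patterns then suffice only for $s=2$, the case excluded from Theorem 6 of [4].

The hardness depends on both branching and repeated variables. If all arities are at most one, any two pattern languages are nested or disjoint, so every union is a disjoint union. Two patterns without repeated variables are disjoint only if they carry different functors at a common node. A disjoint reduced pair of such patterns therefore exists iff some $H_i$ has exactly two members, which is easy to test. By Lemma 5, two occurrences of each variable already make the problem NP-hard.

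For targets with $k\ge3$ disjoint patterns, Theorem 8 gives hardness whenever $k\le K<s$. We have not determined the least sufficient $K$ in that case.
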